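# A Converse to Congruency-Constrained Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Könemann and Toth compute the nucleolus by writing a subspace avoidance constraint as a disjunction of congruences and adding each congruence to a hypergraph dynamic program. We ask which other constraints can be added to such programs. Consider a constraint $Wx\in R$, where $R\subseteq\mathbb Z^d$ is arbitrary and $W$ ranges over all integer matrices, with entries of either sign written in binary. We prove that it can be added to every integral dynamic program with polynomial growth in size if and only if its 0/1 solutions always form a union of polynomially many cosets of lattices of polynomial index. The theorem extends to objective terms $\varphi(Wx)$. It therefore characterizes the functions $\varphi$ for which the games $\nu(S)=\varphi(W\chi(S))$ have dynamic programs of polynomial size for all $W$. The results concern the existence of formulations and use no complexity assumption.

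**Keywords:** Dynamic Programming · Congruency Constraints · Cooperative Games · Geometry of Numbers

## 1 Introduction and Related Work

A cooperative game gives a value $\nu(S)$ to each coalition $S\subseteq[n]$. Its nucleolus is the imputation whose sorted vector of excesses $x(S)-\nu(S)$ is lexicographically largest. Könemann and Toth [15] showed that an integral dynamic program for the minimum excess problem yields the nucleolus in polynomial time. Following Pashkovich [21], they replace the condition that a coalition avoid a linear subspace by polynomially many congruences. Their main technical theorem then adds a congruence modulo $p$ to any dynamic program, at a cost polynomial in $p$.

This paper asks whether the detour through congruences loses anything. A dynamic program may guess, may compare real values, and may choose how to group its variables. It could conceivably use these abilities to enforce conditions on a weighted sum that have nothing to do with residues. We show that it cannot, if it has to work for all integer weights.

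Write $\overline{\mathbb R}=\mathbb R\cup\{-\infty\}$. We view a maximization problem as a function $f:\{0,1\}^n\to\overline{\mathbb R}$, where $-\infty$ marks infeasible points. Let $\mathrm{dp}(f)$ be the least size of an integral dynamic programming formulation of $f$ (see Section 2). A *congruency function of modulus $p$* is a function on $\{0,1\}^n$ of the form
$$x\mapsto\lambda(x)+\psi(x+L),$$
where $\lambda$ is linear, $L\subseteq\mathbb Z^n$ is a lattice of index $p$, and $\psi:\mathbb Z^n/L\to\overline{\mathbb R}$ is arbitrary. The 0/1 points of a coset of $L$ form a *congruence class of modulus $p$*. Such a class is described by a system of congruences whose moduli have product $p$.

For $\varphi:\mathbb Z^d\to\overline{\mathbb R}$ and $W\in\mathbb Z^{d\times n}$, define $\varphi_W(x)=\varphi(Wx)$ on $\{0,1\}^n$. Let $\Phi$ be any family of such functions $\varphi$, possibly with different $d$. Each has an assigned size $\langle\varphi\rangle\ge1$, for instance the length of its description. Below, *polynomial* means bounded by a single polynomial in $\langle\varphi\rangle$ and the binary encoding length of $W$, for all $\varphi\in\Phi$ and all integer matrices $W$.

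**Theorem 1.** *The following are equivalent.*

- *(a) For all $f$, the size $\mathrm{dp}(f+\varphi_W)$ is polynomial, with $\mathrm{dp}(f)$ as a further argument of the polynomial.*
- *(b) The size $\mathrm{dp}(\varphi_W)$ is polynomial.*
- *(c) The function $\varphi_W$ is the maximum of polynomially many congruency functions of polynomial modulus.*

A constraint $Wx\in R$ corresponds to the function $\varphi$ that is $0$ on $R$ and $-\infty$ elsewhere. Condition (c) then says that the feasible set is a union of polynomially many congruence classes of polynomial modulus. So the method of [15], extended from prime moduli to finite abelian groups, reaches every such constraint that can be added at polynomial cost for all $W$.

The difficult implication is from (b) to (c). It follows from a quantitative statement in which one matrix tests every function.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ such that, for every $n\ge2$, some integer matrix $A$ with $n$ rows and encoding length at most $n^C$ has the following property. Let $\varphi:\mathbb Z^n\to\overline{\mathbb R}$ be arbitrary and put $s=\mathrm{dp}(\varphi_A)$. Then the restriction of $\varphi$ to $\{0,1\}^n$ is the maximum of at most $n^Cs$ congruency functions, each of modulus at most $n^Cs^{1+\varepsilon}$.*

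Section 6 gives applications. In particular, suppose that $R$ is a fixed Boolean combination of linear inequalities and congruences. Then the two kinds of constraint that appear in [15], congruences and subspace avoidance, generate exactly the sets $R$ that satisfy (a).

### 1.1 Dynamic Programs and the Nucleolus

The hypergraph model is due to Martin, Rardin and Campbell [19]. Subspace avoidance has since been studied for further games by Ebert and Ellerbrock [4] and by Lu, Xiao and Fang [18].

Hypergraph programs are essentially multilinear $(\max,+)$ circuits. Lower bounds for these go back to Jerrum and Snir [9]; see also [11, 14]. For a single linear inequality, de Colnet [3] proved a superpolynomial lower bound in the Boolean version of the model. These works bound the size for particular problems, whereas we describe all the functions $\varphi$ for which the size is small.

### 1.2 Linear Sketches

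The closest results that we know concern data streams. Ganguly [6] and Li, Nguyen and Woodruff [16] showed that algorithms for sufficiently long streams of insertions and deletions can be replaced by linear sketches. Kallaugher and Price [13] proved this on short streams for deterministic algorithms that compute total functions. Hosseini, Lovett and Yaroslavtsev [8] treated randomized algorithms over groups of exponent $e$, where $c$ bits of memory give subgroups of index $e^{O(c)}$. Jiang, Liu and Yu [10] treated integer streams of polynomial length. Chrobak's normal form for unary automata [2] is an earlier statement in the same spirit.

The streaming theorems do not apply to dynamic programs, for three reasons. A dynamic program is nondeterministic, so a solution may have just one derivation. It carries real values, which need not fit in bounded memory. It also combines the variables along a tree of its own choice, which may depend on the solution.

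### 1.3 Outline

Section 2 converts formulations to circuits and proves that (c) implies (a). Section 3 shows that polynomially many summands from a dense difference set produce all the short vectors of a lattice of small index. This is a statement of Bogolyubov type. Section 4 constructs $A$. Section 5 shows that almost every partial solution can be modified along such a lattice while its value changes by at least a linear function, and deduces Theorem 2.

The plan of isolating many dense independent summands comes from [8]. We also use the entropy increments of Kaimanovich and Vershik [12], the conditioning argument of Montanari [20] and Raghavendra and Tan [22], maximal dissociated sets as in Chang [1], and a sample compression argument [17].

Throughout, logarithms and entropies are binary, and $|z|$ is the maximum norm of a vector $z$. We write $\mathrm{TV}$ for total variation distance and use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

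## 2 Dynamic Programming

Let $H$ be an acyclic directed hypergraph, in which each arc has one tail and a set of heads. A *hyperpath* from a sink is empty. A hyperpath from any other node consists of one outgoing arc and a hyperpath from each of its heads. As in [15], we call $H$ *integral* if no two heads of an arc have a common descendant.

A *formulation* of $f:\{0,1\}^N\to\overline{\mathbb R}$ consists of an integral $H$ and affine maps $g$ and $c$ on the incidence vectors of hyperpaths. The map $g$ must send every hyperpath $P$ from a source into $\{0,1\}^N$, and over these hyperpaths we must have
$$f(y)=\max\{c(P):g(P)=y\}.$$
An empty maximum is $-\infty$. We let $\mathrm{dp}(f)$ be the least $s\ge1$ such that $f$ has a formulation with at most $s$ arcs.

Adding an affine function to $f$, or complementing a coordinate, does not change $\mathrm{dp}(f)$. In particular, the minimum excess problem of a game has formulation size $\mathrm{dp}(\nu)$ at every allocation.

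### 2.1 Circuits

A *circuit* is an acyclic network of gates. Each gate $v$ has a nonempty *scope* $I_v\subseteq[N]$ and computes a function $f_v:\{0,1\}^{I_v}\to\overline{\mathbb R}$. There are three types of gate.

- A **leaf** has a scope of size one and computes an arbitrary function.
- A **sum gate** adds two children whose scopes partition its own.
- A **max gate** computes $\max_u(\kappa_u+f_u)$ over children $u$ that have the same scope as it does, for real constants $\kappa_u$.

The output gate has scope $[N]$. A *derivation* from $v$ is a tree that keeps one child of each max gate and both children of each sum gate. Thus $f_v(y)$ is the largest value of a derivation from $v$ on input $y$.

**Lemma 1.** *Every $f$ has a circuit with $O(N\,\mathrm{dp}(f))$ gates and wires. Conversely, a circuit for $f$ with $\sigma$ gates and wires gives $\mathrm{dp}(f)=O(\sigma)$.*

*Proof.* Take a smallest formulation, with at most one isolated source. Add a new root with an arc to each source, and move the constant terms of $g$ and $c$ onto these arcs. Let $I_v$ be the set of coordinates in which $g$ is not constant over the hyperpaths from $v$.

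The sum of two sets of reals, each with at least two elements, has at least three elements. Every coordinate of a complete solution is $0$ or $1$. Hence the heads of an arc have disjoint scopes, and these lie in the scope of its tail. For the same reason, the part of a complete hyperpath that is not below $v$ contributes a fixed amount to each coordinate in $I_v$. So a hyperpath from $v$ determines the final solution on $I_v$. Let $f_v(y)$ be the largest cost of a hyperpath from $v$ that determines $y$.

Choosing an arc out of $v$ fixes the coordinates of $I_v$ outside the scopes of its heads. Thus $f_v$ is a maximum, over these arcs, of a constant plus at most $N$ functions with disjoint scopes. Each of these functions is either $f_u$ for a head $u$, or a leaf that fixes one coordinate. Heads of empty scope contribute only to the constant. At the root we add leaves for the coordinates that never vary. This gives the circuit.

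For the converse, discard the gates that are identically $-\infty$, and then those that are not below the output. Replace a sum gate by one arc with two heads, and a max gate by one arc per child. Replace a leaf by at most two arcs to a private sink. The children of a sum gate have disjoint scopes, so they have no common descendant. ∎

### 2.2 Adding Congruency Functions

The next lemma is the construction of [15], with $\mathbb Z^n/L$ in place of $\mathbb Z_p$.

**Lemma 2.** *If $F$ is the maximum of $J$ congruency functions of modulus at most $p$ on $\{0,1\}^n$, then $\mathrm{dp}(f+F)=O(Jp^2n\,\mathrm{dp}(f))$.*

*Proof.* Consider one function $\lambda(x)+\psi(x+L)$ and a circuit for $f$. For each gate $v$ and each coset $q$ of $L$, create a gate $(v,q)$. It computes $f_v(y)+\sum_{i\in I_v}\lambda_iy_i$ if $\sum_{i\in I_v}y_ie_i\in q$, and $-\infty$ otherwise.

Leaves and max gates are copied directly. A sum gate with children $u,u'$ becomes the maximum over $q'$ of the sum of $(u,q')$ and $(u',q-q')$. A final max gate adds the finite constants $\psi(q)$ and combines the $J$ circuits. Now apply Lemma 1. ∎

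## 3 Finding a Lattice in a Crowded Set

Let $S\subseteq\mathbb Z^n$ satisfy $0\in S=-S$, and write $mS$ for the set of sums of $m$ elements of $S$. We call $S$ *$(K,T)$-crowded* if every set of more than $K$ integer points in $[-T,T]^n$ contains two distinct points whose difference lies in $S$.

We begin with an argument in the style of Minkowski. It loses a factor that depends on the dimension.

**Lemma 3.** *Let $S\subseteq\mathbb Z^r$ be $(K,T)$-crowded, where $K\ge1$ and $T\ge4K(4r)^r$. Then there are linearly independent $b_1,\dots,b_r\in S$ such that $|\det(b_1,\dots,b_r)|\le(2r)^rK$, and such that $z=\sum_jt_jb_j$ implies $|t|\le4\|z\|_2$.*

*Proof.* Suppose that a symmetric convex body $Q\subseteq[1-T,T-1]^r$ has volume greater than $K$. By averaging, its translate by some vector in $[0,1)^r$ contains more than $K$ integer points. Hence $2Q$ contains a nonzero element of $S$.

We construct vectors $b_j$, orthonormal vectors $o_j$ and numbers $l_j\ge1/2$ inductively. A *candidate* at step $j$ is a nonzero $b\in S$ with $|\langle b,o_i\rangle|\le l_i/(2r)$ for all $i<j$. Let $b_j$ be a candidate whose distance $l_j$ from the span of $o_1,\dots,o_{j-1}$ is least. Let $o_j$ be its Gram–Schmidt direction.

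To see that a candidate exists, complete $o_1,\dots,o_{j-1}$ to an orthonormal basis. Apply the first paragraph to the box with half-width $1/(8r)$ in the first $r-1$ directions and $K(4r)^r$ in the last. This also shows that $l_j\le3K(4r)^r$.

Clearly $l_1\ge1$. For $j\ge2$ the vector $b_j$ was also a candidate at step $j-1$, so $l_j^2\ge(1-1/(4r^2))\,l_{j-1}^2$. Hence $l_j\ge1/2$, and the construction continues.

Now let $Q$ be the box with half-widths $l_i/(4r)$ in the directions $o_i$. A nonzero element of $S\cap2Q$ would be a better candidate than $b_r$. So $Q$ has volume at most $K$. This gives $\prod_il_i\le(2r)^rK$, which is the determinant bound.

Finally, the inner product of $z=\sum_jt_jb_j$ with $o_i$ gives
$$|t_i|\le\frac{\|z\|_2}{l_i}+\frac1{2r}\sum_{j>i}|t_j|\le2\|z\|_2+\frac{|t|}2 .$$
Maximizing over $i$ completes the proof. ∎

We cannot afford a loss of $(2n)^n$. The next lemma avoids it by reducing to a dimension $r$ with $(2r)^r\le K^\varepsilon$.

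**Lemma 4.** *For every $\varepsilon>0$ there is an integer $C_0\ge3$ with the following property. Let $n\ge2$ and $m=n^{C_0}$, let $K\le4^n$ be a positive integer, and let $S\subseteq\mathbb Z^n$ be $(K,2^m)$-crowded. Then there are a lattice $L\subseteq\mathbb Z^n$ of index at most $K^{1+\varepsilon}$, vectors $v_1,\dots,v_q\in mS$ with $q\le3n$, and linear forms $\tau_1,\dots,\tau_q$ on $\mathbb R^n$, such that every $h\in L\cap\{-1,0,1\}^n$ satisfies*
$$h=\sum_j\tau_j(h)v_j,\qquad\tau_j(h)\in\mathbb Z,\qquad\sum_j|\tau_j(h)|\le m.$$

*Proof.* Put
$$M=\lceil(4n)^{1/\varepsilon}\rceil,\qquad d=3n^2,\qquad\Theta=64\,n\,d\,M^2\,n!\,K\,(8n)^{2n}.$$
We take $C_0$ large enough that $2^m\ge K\Theta^{2n+1}$. The exponents hidden in $n^{O(1)}$ below depend only on $\varepsilon$, and not on $C_0$.

*Step 1: Choosing a scale.* Let $\Lambda_i$ be the lattice generated by the elements of $S$ of norm at most $K\Theta^i$. Crowdedness, applied to $0,e_j,\dots,Ke_j$, gives $k_je_j\in S$ for some $1\le k_j\le K$. So every coset of $\Lambda_0$ meets $[0,K)^n$. Representatives in this box of different cosets cannot differ by an element of $S$. Hence $\Lambda_0$ has index at most $K$.

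It follows that $\Lambda_i=\Lambda_{i+1}$ for some $i\le2n$. Call this lattice $\Lambda$ and its index $K_0$. Put $t=K\Theta^i$ and $K_1=K/K_0$. We claim:

> (∗) Any set of more than $K_1$ points of $\Lambda$, each of norm at most $\Theta t/4$, contains two distinct points whose difference lies in $S$.

Indeed, translate the set by $K_0$ coset representatives from $[0,K)^n$. This gives more than $K$ points, so two of them differ by an element of $S$. That element has norm at most $\Theta t$ and therefore lies in $\Lambda$. So the two points use the same representative, which proves (∗).

*Step 2: Generators and coordinates.* The vectors $k_je_j$ generate a lattice of index at most $K^n$, and each further generator that is needed at least halves the index. So $\Lambda=P\mathbb Z^d$ for a matrix $P$ whose columns lie in $S$, have norm at most $t$, and include the $k_je_j$.

The dual lattice of $\Lambda$ contains $\mathbb Z^n$. It therefore has a triangular basis $\tau_1,\dots,\tau_n$ with entries in $[0,1]$. Let $w_1,\dots,w_n$ be the corresponding basis of $\Lambda$, so that $h=\sum_j\tau_j(h)w_j$ for all $h$. Cramer's rule gives $|w_j|\le n!\,K$.

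Each $w_j$ equals $Pu$ for an integer vector $u$ with $\log|u|\le n^{O(1)}$. To see this, reduce the coefficients of the other columns modulo $k_1\cdots k_n$, and compensate with the columns $k_ie_i$.

*Step 3: Reducing the dimension.* Put $\rho=2Md\,n!\,t$. Choose a matrix $G$ with as many columns as possible, say $r$, subject to two conditions. Its columns lie in $\Lambda$ and have norm at most $\rho$. Moreover, $Gz\notin S$ for every nonzero integer vector $z$ with $|z|<M$.

Apply (∗) to the combinations of the first $\min(r,2n+1)$ columns with coefficients in $\{0,\dots,M-1\}$. Since $K_1\le4^n$, this shows that
$$r\le2n\qquad\text{and}\qquad M^r\le K_1.$$
By maximality, every $g\in\Lambda$ with $|g|\le\rho$ satisfies
$$ag\in S+Gz\quad\text{for some integer }1\le a<M\text{ and some }z\in\mathbb Z^r\text{ with }|z|<M.\tag{1}$$

Now let $u\in\mathbb Z^d$ satisfy $|Pu|\le\rho$. Round $u/(2M)$ towards zero to obtain $u'$. Then $|Pu'|\le\rho/(2M)+dt\le\rho/M$. Apply (1) to $g=Pu'$, and write $2M=\beta a+\gamma$ with $0\le\gamma<a$. We have
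$$Pu=P(u-2Mu')+\beta ag+P(\gamma u').$$
The first term lies in $(2Md)S$. The second lies in $(2M)S+Gz'$ for an integer vector $z'$ with $|z'|\le2M^2$. The third satisfies $|P(\gamma u')|\le\rho$ and $|\gamma u'|\le|u|/2$, so we may repeat the argument with $\gamma u'$ in place of $u$.

Starting from $w_j$, we reach zero after $n^{O(1)}$ rounds. Therefore, for some $m'=n^{O(1)}$,
$$w_j=v_j+Gz_j,\qquad v_j\in m'S,\qquad z_j\in\mathbb Z^r,\qquad|z_j|\le m'.$$

*Step 4: The lattice.* If $r=0$, take $L=\Lambda$. Otherwise, (∗) and the choice of $\Theta$ show that $\{z\in\mathbb Z^r:Gz\in S\}$ is $(K_1,4K_1(4r)^r)$-crowded. Take $b_1,\dots,b_r$ from Lemma 3, and put $v_{n+i}=Gb_i\in S$. Define linear forms $\tau_{n+i}$ by
$$\sum_{j=1}^n\tau_j(h)z_j=\sum_{i=1}^r\tau_{n+i}(h)b_i.$$
Then $h=\sum_{j\le n+r}\tau_j(h)v_j$ for every $h$. If $|h|\le1$, then $\sum_j|\tau_j(h)|\le n^{O(1)}$ by Lemma 3.

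Let $L$ consist of those $h\in\Lambda$ for which every $\tau_{n+i}(h)$ is an integer. Since $(2r)^r\le M^{\varepsilon r}\le K_1^\varepsilon$, its index is at most
$$K_0(2r)^rK_1\le K^{1+\varepsilon}.$$
It remains to choose $C_0$ so that $m$ exceeds the polynomial bounds above. ∎

## 4 The Test Matrix

Fix $\varepsilon>0$. From here on, $n$ is sufficiently large in terms of $\varepsilon$. With $m$ as in Lemma 4, put
$$B=m^2,\qquad k=m^{24},\qquad V=k^3,\qquad N=2V^2,\qquad\ell=N/k.$$
All of these are polynomial in $n$.

Choose vectors $\alpha_1,\dots,\alpha_V$ in the box $Q=\{0,\dots,2^B-1\}^n$. The matrix $A\in\mathbb Z^{n\times N}$ has $V$ copies of each $\alpha_j$ and $V$ copies of each $-\alpha_j$ as its columns. We write $A_I$ and $y_I$ for restrictions to a set $I$ of columns.

Let $y$ be uniform in $\{0,1\}^N$, and put $p_0=\Pr(Ay=0)$. The vector $Ay$ is the difference of two independent, identically distributed vectors, each with at most $(N2^B)^n$ values. So Cauchy–Schwarz gives
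$$p_0\ge(N2^B)^{-n}.\tag{2}$$

We need two properties of $A$. First, a small set of coordinates should reveal almost nothing about which 0/1 vector $Ay$ equals. Second, every set of $\ell$ columns should produce crowded sets, however a dynamic program selects it.

**Lemma 5.** *The vectors $\alpha_j$ can be chosen so that the following hold.*

1. *If $|I|\le N/100$, $\Omega\subseteq\{0,1\}^I$ and $x\in\{0,1\}^n$, then*
$$\big|\Pr(y_I\in\Omega,\ Ay=x)-\Pr(y_I\in\Omega,\ Ay=0)\big|\le8^{-n}p_0.$$
2. *If $|J|\ge\ell$ and $D\subseteq\mathbb Z^n$ satisfies $\Pr(A_Jy_J\in D)\ge p\ge4^{-n}$, then $D-D$ is $(64k/p,2^m)$-crowded.*

*Proof.* Choose the $\alpha_j$ independently and uniformly from $Q$. We show that each property holds with probability tending to one.

*Property 1.* Let $\mathcal T$ be the set of $\theta\in[-\frac12,\frac12]^n$ with $|\theta|\ge2^{-B}$. For $\theta\in\mathcal T$, summing a geometric series gives $|\mathbb E\,e^{2\pi i\theta\cdot\alpha_j}|\le1/2$. Hence $\mathbb E\cos^2(\pi\theta\cdot\alpha_j)\le3/4$, and so $\mathbb E|\cos(\pi\theta\cdot\alpha_j)|\le\sqrt3/2$.

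There are at most $(100e)^{V/100}$ sets $F\subseteq[V]$ of size $\lceil0.99V\rceil$, and
$$(100e)^{V/100}(\sqrt3/2)^{0.99V}\le e^{-0.08V}.$$
By Markov's inequality, with probability tending to one every such $F$ satisfies
$$\int_{\mathcal T}\prod_{j\in F}|\cos(\pi\theta\cdot\alpha_j)|\,d\theta\le e^{-V/20}.$$

Let $U=Ay-A_Iy_I$. At least $0.99V$ indices $j$ have a column outside $I$. So one of these products bounds the absolute value of the characteristic function of $U$. Fourier inversion, split between $\mathcal T$ and its complement, gives for all $z$
$$|\Pr(U=z+x)-\Pr(U=z)|\le2e^{-V/20}+2\pi n2^{-B}\cdot2^{n(1-B)}.$$
By (2), this is at most $8^{-n}p_0$. Averaging over $y_I$ proves Property 1.

*Property 2.* For $F\subseteq[V]$, let $E(F)$ be the set of $\{-1,0,1\}$-combinations of $(\alpha_j)_{j\in F}$. With probability tending to one, the following holds for all $F$ with $|F|\le m^3$:

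> (∗∗) If $\alpha_j\in E(F)$ for at least $V/(2k)$ indices $j$, then $|E(F)\cap Q|\ge|Q|/(8k)$.

To see this, condition on $(\alpha_j)_{j\in F}$ and suppose that the conclusion fails. The number of other $\alpha_j$ in $E(F)$ then has mean at most $V/(8k)$, and it would have to reach $V/(4k)$. By Hoeffding's inequality and a union bound, (∗∗) fails with probability at most $(V+1)^{m^3}e^{-k/32}$.

Now fix $J$, and let $U=A_Jy_J$. At least $V/(2k)$ indices $j$ have at least $V/k$ of their columns in $J$, since otherwise $|J|<2V^2/k=\ell$. Among these indices, choose a maximal set $F$ for which the subset sums of $(\alpha_j)_{j\in F}$ are distinct. Then $2^{|F|}\le(V2^B)^n$, so $|F|\le m^3$. By maximality, $E=E(F)$ contains $\alpha_j$ for all of these indices. Hence (∗∗) applies.

Up to a constant, the columns in $J$ of an index $j\in F$ contribute $\xi_j\alpha_j$ to $U$. Here the $\xi_j$ are independent fair binomial variables with $N_j\ge k^2$ trials. Except with probability at most $p/2$, every $\xi_j$ is within $N_j/(16m^3)$ of its mean. In this range, changing $\xi_j$ by one multiplies its probability by at least $1-1/(2m^3)$. Shifting all the $\xi_j$ at once therefore gives
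$$\Pr(U\in D+e)\ge p/4\qquad\text{for every }e\in E.\tag{3}$$

Take more than $64k/p$ points $h_i$ of norm at most $2^m$. For $z$ uniform in $Q$,
$$\Pr(z+h_i\in E)\ge\frac1{8k}-n2^{m-B}\ge\frac1{16k}.$$
So for some $z$, more than $4/p$ of the points $z+h_i$ lie in $E$. By (3), two of the sets $D+z+h_i$ intersect. The corresponding points differ by an element of $D-D$. ∎

## 5 From Dynamic Programs to Congruences

Fix $A$ as in Lemma 5, and fix a circuit on $[N]$ with $\sigma\le3^n$ gates. Put $K=2^{13}k\sigma$, so that $K\le4^n$.

Let $u$ be a gate with scope $I$, and let $\omega\in\{0,1\}^I$ have finite value $f_u(\omega)$. We call $\omega$ *flexible* if there are a lattice $L\subseteq\mathbb Z^n$ of index at most $K^{1+\varepsilon}$ and a linear function $\lambda$ with the following property. For every $h\in L\cap\{-1,0,1\}^n$, some $\omega'\in\{0,1\}^I$ satisfies
$$A_I\omega'=A_I\omega+h\qquad\text{and}\qquad f_u(\omega')\ge f_u(\omega)+\lambda(h).\tag{4}$$
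A vector of finite value that is not flexible is *rigid*.

### 5.1 Rigid Vectors Are Rare

The following is the main technical lemma.

**Lemma 6.** *If $|I|\ge N/200$, then at most a $2^{-k/500}$ fraction of $\{0,1\}^I$ is rigid.*

*Proof.* Suppose not. We will find a rigid vector that is flexible. Put $\Delta=\log(4\sigma)$, and note that $\Delta+5\le2n$.

*Step 1: Cutting derivations.* For each rigid $\omega$, take an optimal derivation from $u$. Repeatedly remove the subtree at a lowest gate that has at least $\ell$ remaining leaves below it. Stop when fewer than $\ell$ leaves remain. Each removal takes fewer than $2\ell$ leaves. So we obtain a sequence of gates $u_1,\dots,u_t$ with $t\ge k/500$.

There are at most $\sigma^t$ sequences of length $t$, and $\sum_{t\ge1}2^{-t}=1$. Hence some sequence arises from a set $\Omega$ of rigid vectors whose density is at least
$$2^{-k/500}(2\sigma)^{-t}\ge2^{-t\Delta}.$$
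Fix this sequence.

The scopes of the $u_i$ determine how the removed pieces are nested. They also determine the set $J_i$ of coordinates in piece $i$, and the leftover set $J_0$. Therefore corresponding pieces of different derivations can be exchanged freely. Let $c_i$ give the best value of such a piece on each assignment to $J_i$, for $0\le i\le t$. Then
$$f_u(\omega)\ge\sum_{i=0}^tc_i(\omega_{J_i})\quad\text{for all }\omega,\text{ with equality on }\Omega.\tag{5}$$

*Step 2: Making some parts nearly independent.* Let $Y$ be uniform on $\Omega$, and call $Y_i=Y_{J_i}$, for $1\le i\le t$, its *parts*. The *deficiency* of a distribution on $\{0,1\}^{J_i}$ is $|J_i|$ minus its entropy.

Order the parts uniformly at random. Let $\delta_j$ be the expected deficiency of the part in position $j+1$, conditioned on the values of the first $j$ parts. The numbers $\delta_j$ are nonnegative and nondecreasing. By the chain rule, their sum is at most $t\Delta$. Hence $\delta_j\le\Delta+1$ for $j\le t/(2n)$.

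Put $r=m^{11}$. This range of $j$ contains at least $k/(2000nr)$ consecutive intervals of length $r$. So some $j$ with $j+r\le t/(2n)$ satisfies
$$\delta_{j+r}-\delta_j\le4000n^2r/k.$$

Condition on the order and on the values of the first $j$ parts, and consider the next $r$ parts. Let $\bar\delta$ be the average deficiency of their marginals. Let $\kappa$ be the KL divergence of their joint distribution from the product of the marginals. Then
$$\mathbb E\bar\delta=\delta_j\le\Delta+1,\qquad\mathbb E\kappa=\sum_{i=0}^{r-1}(\delta_{j+i}-\delta_j)\le\frac{4000n^2}{m^2}\le\frac1{16n}.$$
Fix an outcome with $\bar\delta+16n\kappa\le\Delta+2$. Then $\kappa\le1/8$, so the joint distribution is within total variation distance $1/4$ of the product. By Markov's inequality, at least $r/(2n)$ of the $r$ parts have deficiency at most $\Delta+3$. Call these parts *rich*.

For now, we replace the $r$ parts by independent variables $Y_i'$ with the same marginals.

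*Step 3: Finding common almost-periods.* Put $Z_i=A_{J_i}Y_i'$, $b=m^2$ and $\eta=m^{-6}$. We build $b$ disjoint *blocks* of parts, which are initially empty. Let $X_a$ be the sum of the $Z_i$ over block $a$.

Examine the rich parts in turn. If adding the current part to some block raises the entropy $H(X_a)$ by more than $\eta$, add it to that block. Otherwise stop. We always have $H(X_a)\le n\log(2N2^B+1)\le2nm^2$. So there are at most $2nm^{10}<r/(2n)$ additions.

Hence the process stops at a rich part that lies in no block. Write $J$ for its set of coordinates and $Z$ for its sum. For every $a$,
$$\mathbb E_{z\sim Z}\,\mathrm{KL}(X_a+z\,\|\,X_a+Z)=H(X_a+Z)-H(X_a)\le\eta.$$
Let $D$ be the set of values $z$ of $Z$ for which these $b$ divergences sum to at most $2nb\eta$. Then $\Pr(Z\in D)\ge1-1/(2n)$.

Put $S=D-D$. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}(X_a+v,X_a)\le2m\sqrt{nb\eta}\le\tfrac18\qquad\text{for all }v\in mS\text{ and all }a.\tag{6}$$

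Let $p=\Pr(A_Jy_J\in D)$ for uniform $y_J$. Deficiency equals KL divergence from the uniform distribution, so the data processing inequality gives
$$\Delta+3\ge\Big(1-\frac1{2n}\Big)\log\frac1p-1.$$
Thus $p\ge2^{-\Delta-5}=1/(128\sigma)$. By Lemma 5, the set $S$ is $(K,2^m)$-crowded. Take $L$, the vectors $v_j$ and the forms $\tau_j$ from Lemma 4.

*Step 4: Pricing the almost-periods.* Let $G_a(w)$ be the largest value of $\sum_ic_i$ over the assignments to the parts of block $a$ whose weighted sum is $w$. The value $G_a(X_a)$ is always finite. For $a$ uniform in $[b]$, let $\mu_j$ be a median of
$$G_a(X_a+v_j)-G_a(X_a).$$
By (6), this variable equals $-\infty$ with probability at most $1/8$. So $\mu_j$ is finite.

Say that block $a$ *offers* $\pm v_j$ at $w$ if $G_a(w)$ is finite and
$$G_a(w\pm v_j)\ge G_a(w)\pm\mu_j.$$
A random block offers $+v_j$ at $X_a$ with probability at least $1/2$. With probability at least $3/8$, the variable above is finite and at most $\mu_j$. In that case the block offers $-v_j$ at $X_a+v_j$. By (6), a random block offers $-v_j$ at $X_a$ with probability at least $1/4$.

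The $X_a$ are independent. By Hoeffding's inequality, the following event has probability at least $1-6ne^{-b/32}\ge3/4$: each signed vector $\pm v_j$ is offered at $X_a$ by at least $b/8\ge m$ blocks $a$. By Step 2, the event has probability at least $1/2$ under the true joint distribution. So it holds for some $\omega\in\Omega$.

Now let $h\in L\cap\{-1,0,1\}^n$. Lemma 4 writes $h$ as a sum of at most $m$ signed vectors $\pm v_j$. Assign these greedily to distinct blocks that offer them. In each such block, replace the assignment of $\omega$ by an optimal assignment for the shifted sum. By (5), the resulting vector $\omega'$ satisfies (4) with $\lambda=\sum_j\mu_j\tau_j$. So $\omega$ is flexible, a contradiction. ∎

### 5.2 Choosing Few Lattices

Different flexible vectors may use different lattices. It remains to show that a few of them suffice for the whole cube.

*Proof of Theorem 2.* Every function on $\{0,1\}^n$ is a congruency function for $L=2\mathbb Z^n$, which has index $2^n$. This settles the case $s\ge2^n$. After enlarging $C$, it also settles the case of bounded $n$. Otherwise, Lemma 1 gives a circuit for $\varphi_A$ with $\sigma=O(Ns)\le3^n$ gates.

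Call a gate *medium* if its scope has size between $N/200$ and $N/100$. Every derivation from the output contains a medium gate, as one sees by repeatedly moving to the child of larger scope.

Fix $x\in\{0,1\}^n$ with $\varphi(x)$ finite. For a medium gate $u$, let $\Omega_{x,u}$ consist of the restrictions $y_{I_u}$ of those $y$ that satisfy $Ay=x$ and have an optimal derivation through $u$. Then
$$\sum_u\Pr(y_{I_u}\in\Omega_{x,u},\ Ay=x)\ge\Pr(Ay=x).$$
Apply Lemma 5 to each term on the left, and with $I=\emptyset$ to the right side. Then discard the rigid vectors using Lemma 6. By (2), we obtain
$$\sum_u\Pr\big(y_{I_u}\text{ is flexible and in }\Omega_{x,u}\,\big|\,Ay=0\big)\ge1-(\sigma+1)8^{-n}-\frac{\sigma2^{-k/500}}{p_0}\ge\frac12.\tag{7}$$

The distribution in (7) does not depend on $x$. For each medium gate $u$, draw $2n$ samples of $y_{I_u}$ from it, all independently. By (7), a fixed $x$ has no flexible sample in any of its sets $\Omega_{x,u}$ with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some choice of samples works for every $x$ of finite value. Fix such a choice.

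For each flexible sample $\omega$, take its lattice $L$ and its linear function $\lambda$, and define
$$\psi(q)=\min\{\varphi(x')-\lambda(x'):x'\in q\cap\{0,1\}^n\}.$$
Cosets $q$ that miss the cube may be given any value. The congruency function $\lambda(x)+\psi(x+L)$ is at most $\varphi$ on the cube.

We claim that it equals $\varphi$ at $x$ whenever $\omega\in\Omega_{x,u}$. Let $y$ witness this membership, and let $x'$ be a 0/1 vector in $x+L$. Apply (4) with $h=x'-x$, and obtain $y'$ from $y$ by replacing $\omega$ with $\omega'$. Then $Ay'=x'$. Replacing the part of the optimal derivation below $u$ shows that
$$\varphi(x')=\varphi_A(y')\ge\varphi_A(y)+f_u(\omega')-f_u(\omega)\ge\varphi(x)+\lambda(x'-x).$$
So $x$ attains the minimum that defines $\psi(x+L)$, as claimed.

Thus, on the cube, $\varphi$ is the maximum of at most $2n\sigma\le n^Cs$ congruency functions. Each has modulus at most $(2^{13}k\sigma)^{1+\varepsilon}\le n^Cs^{1+\varepsilon}$. ∎

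*Proof of Theorem 1.* Taking $f=0$ shows that (a) implies (b). Lemma 2 shows that (c) implies (a).

Assume (b), and let $W$ have $n\ge2$ columns; the case $n=1$ is trivial. Apply Theorem 2 with $\varepsilon=1$ to the function $z\mapsto\varphi(Wz)$ on $\mathbb Z^n$. The size $s$ there is $\mathrm{dp}(\varphi_{WA})$. This is polynomial, because $WA$ has polynomial encoding length. Hence (c) holds. ∎

## 6 Applications

### 6.1 Linear Inequalities and Congruences

A *Presburger set* is a subset of $\mathbb Z^d$ defined by a Boolean combination of linear inequalities and congruences with integer coefficients. By a theorem of Ginsburg and Spanier [7], applied in each orthant, every Presburger set is a finite union of sets $z_0+\mathbb Nv_1+\dots+\mathbb Nv_j$ with $z_0,v_1,\dots,v_j\in\mathbb Z^d$.

**Corollary 1.** *Let $R\subseteq\mathbb Z^d$ be a fixed Presburger set. The constraint $Wx\in R$ satisfies the conditions of Theorem 1 if and only if $R$ can be built, by finite unions and intersections, from cosets of lattices of finite index and complements of rational affine hyperplanes.*

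*Proof.* A coset of a fixed lattice of finite index clearly satisfies (c). So does the complement of a hyperplane, by the argument of [15, 21]: a nonzero integer of polynomial bit length is nonzero modulo one of the first polynomially many primes. Condition (c) is preserved by a fixed number of unions and intersections.

Conversely, assume (c). Consider one of the sets $z_0+\sum_i\mathbb Nv_i$ that make up $\mathbb Z^d\setminus R$. We claim that $R$ avoids the entire coset $z_0+\sum_i\mathbb Zv_i$. Suppose not, and move from a point of $R$ in this coset in the direction $v=\sum_iv_i$. All sufficiently distant points lie outside $R$. So there is a point $z\in R$ with $z+tv\notin R$ for all integers $t\ge1$.

For $u\in\{0,1\}^r$, let $[u]$ be the number with binary digits $u$. Define $W$ by
$$W(x_0,u,u')=x_0z+([u]-[u'])v.$$
All $2^r$ points $(1,u,u)$ are feasible. Suppose that a congruence class of modulus $p$, with lattice $L$, contains more than $p$ of them. Then two of these satisfy $(0,u-u',0)\in L$, where $[u]>[u']$. So the class also contains the infeasible point $(1,u,u')$. For large $r$, this contradicts (c).

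Hence $\mathbb Z^d\setminus R$ is a finite union of cosets of lattices. Each such coset is the intersection of finitely many rational hyperplanes with a coset of a lattice of finite index. Taking complements gives the stated form. ∎

### 6.2 Games Defined by Weights

For real-valued $\varphi$ with $\varphi(0)=0$, the function $\varphi_W$ is the game $\nu(S)=\varphi(W\chi(S))$, in which a coalition's value depends only on its total weight. Condition (b) says that the minimum excess problems of these games have integral formulations of polynomial size. For such families, hyperarcs are never needed.

**Corollary 2.** *Suppose that $\Phi$ satisfies (b). Then, for every order of the players, $\varphi_W$ has a formulation of polynomial size on an ordinary acyclic digraph that decides the players in that order.*

*Proof.* Use (c). The first arc chooses a congruency function. The following layers record the coset of the partial solution and collect the terms of $\lambda$. The last arc adds $\psi$. Delete all nodes that lie on no path of finite value. ∎

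Condition (c) also turns short algebraic arguments into lower bounds. The following games are convex, so their nucleolus can be computed in polynomial time [5].

**Corollary 3.** *The games $\nu(S)=w(S)^2$, with nonnegative integer weights written in binary, do not have integral formulations of polynomial size.*

*Proof.* Take $\varphi(t)=t^2$ and $w_i=2^{i-1}$. Let $Z$ be the set of points in one congruence class at which a given congruency function equals $\nu$. Then $\nu$ agrees with an affine function on $Z$.

So for $x,x'\in Z$, the vector $x+x'$ determines both the sum and the sum of squares of $w\cdot x$ and $w\cdot x'$. It therefore determines $\{x,x'\}$. Hence $|Z|^2\le2\cdot3^n$, and exponentially many such sets are needed to cover the cube. Thus (c) fails, and so (b) fails for integer weights.

Finally, complement the coordinates of negative weight. This turns $(w\cdot x)^2$ into $(\sum_i|w_i|x_i)^2$ plus an affine function, and it does not change $\mathrm{dp}$. ∎

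## 7 Conclusion and Future Work

We have shown that reduction to congruences is a complete method for adding a condition on a weighted sum to integral dynamic programs at polynomial cost, provided that all integer weights are allowed. The same holds for objective terms, and the moduli that are needed are at most slightly superlinear in the size of one test formulation, up to a factor polynomial in $n$.

Our proof establishes that the lattices exist, but it does not find them efficiently. An efficient version would turn any formulation for the test matrix into an explicit list of congruences. The test matrix also has exponentially large entries of both signs. We do not know whether Theorem 1 holds when the weights are restricted to be nonnegative, or to be polynomially bounded.
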